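# A short proof of the existence of the value function under quantile preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the central theorem of de Castro, Galvao, and Nunes (2025): the Bellman operator of a τ-quantile maximizer is a contraction on the bounded continuous functions, and the policy correspondence is upper semicontinuous with nonempty compact values. The theorem assumes continuous primitives, bounded utility, compact feasible sets, and a connected or finite metric space of shocks whose kernel is tight, has full support, and assigns continuously varying probabilities to compact sets. We make two contributions. First, we prove the theorem under exactly these assumptions, replacing the five lemmas on continuity of the quantile by one short argument that uses only countable additivity. The only results quoted are Berge's maximum theorem and Banach's fixed-point theorem. Second, keeping the other assumptions on the kernel, we find the necessary and sufficient condition that can replace "connected or finite" if the theorem is to hold for all admissible primitives.

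**Keywords.** Quantile preferences, Bellman equation, continuity of quantiles, contraction.

**JEL classification.** C61, D81.

## 1. Introduction

Recursive methods in economics usually start from one fact: the Bellman operator is a contraction on a space of continuous functions (Blackwell (1965), Stokey, Lucas, and Prescott (1989)). Monotonicity, concavity, and Euler equations are then derived for its fixed point.

Manski (1988) proposed ranking risky prospects by a quantile, and de Castro and Galvao (2019) built a recursive model on this criterion. De Castro, Galvao, and Nunes (2025), henceforth CGN, extend the model to metric spaces of states, actions, and shocks. Their results on the shape of the value function and on the Euler equation rest on the contraction theorem, their Theorem 3.11. The contraction inequality is immediate. The difficulty is to show that the operator preserves continuity, because a small change in probabilities can make a quantile jump. CGN's proof of this point, the only one we know at this generality, occupies their Lemmas A.5–A.9 and equations (55)–(77). It combines subsequences, repeated uniform continuity estimates, and three separate arguments for the upper bound.

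Our first contribution is a simpler proof of that theorem at full strength. Before considering any approximating sequence, we observe that on a connected space the quantile is pinned down by two *strict* inequalities between probabilities. Each inequality has a single compact set as a witness, and so it survives small perturbations. No error terms need to be tracked, and neither subsequences nor uniform continuity appear. The finite case follows from the inequality that gives the contraction. The complete proof is in Appendices A.1 and A.2.

Our second contribution comes from the same argument. It shows that the only possible obstruction is a set of shocks that is closed, open, and has probability exactly τ. We determine when such a set is harmless.

The ingredients have antecedents. CGN use connectedness and full support to produce an open set of positive probability inside the proof of their Lemma A.9, and our Step 1 isolates that idea. The underlying link between connected support and continuous quantile functions is classical; see Bogoya, Böttcher, and Maximenko (2016, Section 2). The tail intersections in our Step 2 are the familiar device from Egorov's theorem, and that step is a close relative of Fatou's lemma for varying measures (Serfozo (1982), Feinberg, Kasyanov, and Liang (2019)). For a fixed probability, Fatou properties of quantiles are proved by Bäuerle and Glauner (2022) and by de Castro, Costa, Galvao, and Zubelli (2023). The concluding use of Berge's and Banach's theorems is standard and is also how CGN finish.

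One could also assemble a proof from weak convergence theory, using inner regularity, the portmanteau theorem, the extended continuous mapping theorem, and the convergence theorem for quantile functions (for the last three, see van der Vaart (1998, Chapters 18 and 21)). That route still needs the content of Step 1 and a separate treatment of the finite case. Step 2 takes the place of all four results.

Section 2 recalls the definition of a quantile. Section 3 states the results, Section 4 gives two applications, and Section 5 concludes. Proofs are in the Appendix.

## 2. Conditional quantiles

Fix $\tau\in(0,1)$. Shocks lie in a metric space $\mathcal Z$ and follow a Markov kernel $K$. Thus $K(z,\cdot)$ is the Borel probability governing the next shock when the current shock is $z$. For a Borel function $f:\mathcal Z\to\mathbb R$, we abbreviate $\{w\in\mathcal Z:f(w)\le a\}$ to $\{f\le a\}$, and likewise for other inequalities. The conditional $\tau$-quantile of $f$ is the real number

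$$Q_\tau[f|z]=\inf\{a\in\mathbb R: K(z,\{f\le a\})\ge\tau\}.$$

Since distribution functions are nondecreasing and right-continuous,

$$Q_\tau[f|z]\le a\iff K(z,\{f\le a\})\ge\tau. \tag{1}$$

Every property of quantiles used below is derived from (1).

## 3. Theoretical results

### 3.1 The recursive problem

An agent in state $x\in\mathcal X$ observes the shock $z$, picks an action $y\in\Gamma(x,z)\subset\mathcal Y$, and receives utility $u(x,y,z)$. If the next shock is $w$, the next state is $\phi(x,y,w)$. Let $\mathcal C$ be the Banach space of bounded continuous functions on $\mathcal X\times\mathcal Z$, with the supremum norm. For $v\in\mathcal C$, put

$$W_v(x,y,z)=u(x,y,z)+\beta\,Q_\tau[v(\phi(x,y,\cdot),\cdot)\,|\,z].$$

The Bellman operator and the policy correspondence are

$$\mathbb M(v)(x,z)=\sup_{y\in\Gamma(x,z)}W_v(x,y,z),\qquad \Upsilon_v(x,z)=\operatorname*{arg\,max}_{y\in\Gamma(x,z)}W_v(x,y,z).$$

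### 3.2 Assumptions

The two assumptions are those of CGN, with the same numbering.

**Assumption 1 (Markov).** The metric space $\mathcal Z$ is connected or finite, and:

(i) for every $z\in\mathcal Z$ and $\eta\in(0,1)$, some compact $C\subset\mathcal Z$ has $K(z,C)>1-\eta$;

(ii) $z\mapsto K(z,A)$ is continuous whenever $A\subset\mathcal Z$ is compact;

(iii) $K(z,A)>0$ for every $z$ whenever $A\subset\mathcal Z$ is open and nonempty.

**Assumption 2 (Continuity).** $\beta\in(0,1)$; $\mathcal X$ and $\mathcal Y$ are metric spaces; $u:\mathcal X\times\mathcal Y\times\mathcal Z\to\mathbb R$ is bounded and continuous; $\phi:\mathcal X\times\mathcal Y\times\mathcal Z\to\mathcal X$ is continuous; and $\Gamma$ is a continuous correspondence with nonempty compact values.

### 3.3 Existence of the value function

**Theorem 3.1** (CGN, Theorem 3.11). *Let Assumptions 1 and 2 hold. Then $\mathbb M$ maps $\mathcal C$ into $\mathcal C$, and*

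$$\|\mathbb M(v)-\mathbb M(v')\|\le\beta\|v-v'\|\quad\text{for all }v,v'\in\mathcal C.$$

*Consequently, $\mathbb M$ has exactly one fixed point $\bar v\in\mathcal C$. For every $v\in\mathcal C$, and in particular for $\bar v$, the correspondence $\Upsilon_v$ is upper semicontinuous and has nonempty compact values.*

The theorem follows quickly from the next statement, which involves only the shocks.

**Proposition 3.2.** *Let Assumption 1 hold. Suppose that $z_n\to z$ in $\mathcal Z$, that $f_n,f:\mathcal Z\to\mathbb R$ are continuous, and that $f_n\to f$ pointwise. Then $Q_\tau[f_n|z_n]\to Q_\tau[f|z]$.*

**Remark 3.3.** Because pointwise convergence suffices, the proof of Theorem 3.1 works unchanged if $\phi(x,y,w)$ is only continuous in $(x,y)$ for each $w$ and continuous in $w$ for each $(x,y)$.

### 3.4 Beyond connected or finite shock spaces

The next result is not needed for Theorem 3.1. It identifies what the requirement "connected or finite" accomplishes. Call a set *clopen* if it is both closed and open.

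**Theorem 3.4.** *Let $\mathcal Z$ be any metric space, let $K$ satisfy conditions (i)–(iii) of Assumption 1, and fix $\tau,\beta\in(0,1)$. The following are equivalent.*

*(a) The conclusions of Theorem 3.1 hold for all $(\mathcal X,\mathcal Y,u,\phi,\Gamma)$ satisfying Assumption 2.*

*(b) $\mathbb M$ has a fixed point in $\mathcal C$ for all $(\mathcal X,\mathcal Y,u,\phi,\Gamma)$ satisfying Assumption 2.*

*(c) Whenever $D\subset\mathcal Z$ is clopen and $K(z,D)=\tau$, the set $D$ is compact and $K(z',D)\ge\tau$ for all $z'$ in some neighborhood of $z$.*

A connected space satisfies (c) because it has no such $D$. A finite space satisfies (c) because all its subsets are compact and all its points are isolated.

## 4. Applications

### 4.1 Search with unemployment

Suppose that $\mathcal Z$ is compact and the shocks are i.i.d. with full support. Conditions (i)–(iii) hold. So does (c), since clopen sets are compact and $K(z,D)$ does not depend on $z$. Under Assumption 2, the conclusions of Theorem 3.1 therefore hold whether or not $\mathcal Z$ is connected.

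This covers the shocks in CGN's job-search model (their Section 4.2), provided that keeping and losing the job both have positive probability. There $\mathcal Z=\{0,1\}\times[0,\bar w]$ is neither connected nor finite, and CGN proceed by restricting the class of candidate value functions (their Remark 3.12). Theorem 3.4 shows that all of $\mathcal C$ can be used.

### 4.2 Countably many shocks

Let $\mathcal Z=\{1,2,\dots\}$, $K(z,\{j\})=2^{-j}$, and $\tau=1/2$. Conditions (i)–(iii) hold, but $D=\{2,3,\dots\}$ is a noncompact clopen set of probability $\tau$. By Theorem 3.4, there are primitives satisfying Assumption 2 whose Bellman equation has no bounded continuous solution. Hence "finite" cannot be replaced by "countable" in Theorem 3.1. For this theorem, the extension to countable spaces mentioned in CGN's Appendix A.1 needs an additional hypothesis, such as (c).

## 5. Conclusion

Under CGN's assumptions, the continuity behind the quantile contraction theorem reduces to two strict inequalities when the shock space is connected, and to nonexpansiveness when it is finite. On other metric spaces with a kernel satisfying (i)–(iii), one of the inequalities can become an equality. Condition (c) describes exactly when the theorem still holds for all admissible primitives.

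## Appendix A: Proofs

### A.1 Preliminaries

For Borel $f,g:\mathcal Z\to\mathbb R$ and every $z$,

$$\big|Q_\tau[f|z]-Q_\tau[g|z]\big|\le\sup_{\mathcal Z}|f-g|. \tag{2}$$

Indeed, suppose $|f-g|\le c$ and let $a=Q_\tau[g|z]$. Then $\{g\le a\}\subset\{f\le a+c\}$, so (1) gives $Q_\tau[f|z]\le a+c$. Now exchange $f$ and $g$. Taking $g=0$ also gives $|Q_\tau[f|z]|\le\sup|f|$.

We quote two textbook theorems.

*Berge's theorem* (Aliprantis and Border (2006, Theorem 17.31)). Let $S$ and $Y$ be metric spaces, $W:S\times Y\to\mathbb R$ a continuous function, and $\Gamma$ a continuous correspondence from $S$ to $Y$ with nonempty compact values. Then $s\mapsto\max_{y\in\Gamma(s)}W(s,y)$ is continuous, and the correspondence of maximizers is upper semicontinuous with nonempty compact values.

*Banach's theorem.* A contraction of a nonempty complete metric space has exactly one fixed point.

### A.2 Proofs of Section 3.3

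**Proof of Proposition 3.2.** If $\mathcal Z$ is finite, then $z_n=z$ for large $n$ and $f_n\to f$ uniformly, so (2) gives the result.

Let $\mathcal Z$ be connected. Write $q=Q_\tau[f|z]$ and $q_n=Q_\tau[f_n|z_n]$, and fix $a<q<b$. We show that $a\le q_n\le b$ for all large $n$.

*Step 1: Two strict inequalities hold at the limit, namely*

$$K(z,\{f>a\})>1-\tau\qquad\text{and}\qquad K(z,\{f<b\})>\tau. \tag{3}$$

The first follows from (1), since $q>a$. Suppose the second fails. Since $K(z,\{f\le q\})\ge\tau$ by (1), both $\{f\le q\}$ and $\{f<b\}$ then have probability exactly $\tau$. Their difference $\{q<f<b\}$ is open and null, hence empty by (iii). So $\{f\le q\}=\{f<b\}$ is a clopen set of probability $\tau\in(0,1)$, which contradicts connectedness.

*Step 2: The inequalities persist.* By (i), there is a compact $C$ such that (3) remains true when both events are intersected with $C$. The sets

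$$A_k=C\cap\bigcap_{n\ge k}\{f_n\ge a\},\qquad B_k=C\cap\bigcap_{n\ge k}\{f_n\le b\}$$

are compact and increase with $k$. By pointwise convergence, their unions contain $C\cap\{f>a\}$ and $C\cap\{f<b\}$, respectively. We may therefore fix $k$ with $K(z,A_k)>1-\tau$ and $K(z,B_k)>\tau$. By (ii), for all large $n\ge k$,

$$K(z_n,\{f_n\ge a\})\ge K(z_n,A_k)>1-\tau,\qquad K(z_n,\{f_n\le b\})\ge K(z_n,B_k)>\tau.$$

The first inequality says that $K(z_n,\{f_n<a\})<\tau$, so $q_n\ge a$ by (1). The second gives $q_n\le b$, again by (1). ∎

**Proof of Theorem 3.1.** Let $v\in\mathcal C$ and $(x_n,y_n,z_n)\to(x,y,z)$. The functions

$$f_n(w)=v(\phi(x_n,y_n,w),w),\qquad f(w)=v(\phi(x,y,w),w) \tag{4}$$

are continuous, and $f_n\to f$ pointwise. By Proposition 3.2, $W_v$ is continuous. By (2), $|W_v|\le\sup|u|+\beta\|v\|$. Berge's theorem now gives $\mathbb M(v)\in\mathcal C$ and the stated properties of $\Upsilon_v$.

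For $v,v'\in\mathcal C$, (2) gives $|W_v-W_{v'}|\le\beta\|v-v'\|$ everywhere. Taking suprema over $y\in\Gamma(x,z)$ yields $\|\mathbb M(v)-\mathbb M(v')\|\le\beta\|v-v'\|$. Banach's theorem gives the unique fixed point. ∎

### A.3 Proofs of Section 3.4

**Proof of Theorem 3.4.** Clearly (a) implies (b).

*(c) implies (a).* The proof of Theorem 3.1 applies once we know that $W_v$ is continuous. Take $f_n$ and $f$ as in (4), and $q$, $q_n$, $a$, $b$ as in the proof of Proposition 3.2. Step 2 does not use connectedness, and it treats the two inequalities in (3) independently. The first inequality always holds, so $q_n\ge a$ for large $n$. If the second holds, then also $q_n\le b$ for large $n$.

If the second fails, Step 1 shows that $D=\{f<b\}$ is clopen with $K(z,D)=\tau$. By (c), $D$ is compact and $K(z_n,D)\ge\tau$ for large $n$. Moreover, $f_n\le b$ on $D$ for large $n$. Otherwise, along a subsequence there would be points $w_n\in D$ with $f_n(w_n)>b$ and $w_n\to w\in D$. Joint continuity of $v$ and $\phi$ would then give $f(w)\ge b$, contrary to $w\in D$. Hence (1) again gives $q_n\le b$ for large $n$.

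*(b) implies (c).* Let $\Theta=\{0\}\cup\{1/n:n\ge1\}\subset\mathbb R$, and let $g:\Theta\times\mathcal Z\to\mathbb R$ be any bounded continuous function. We first show that

$$(\theta,z)\mapsto Q_\tau[g(\theta,\cdot)|z]\quad\text{is continuous.} \tag{5}$$

Take $\mathcal X=\{0,1,2\}\times\Theta$, let $\mathcal Y$ be a single point, and set $\Gamma\equiv\mathcal Y$. Define

$$\phi((i,\theta),y,w)=(\max\{i-1,0\},\theta),\qquad u((i,\theta),y,z)=\begin{cases}g(\theta,z)&\text{if }i=1,\\0&\text{otherwise.}\end{cases}$$

Assumption 2 holds, so (b) provides a fixed point $v\in\mathcal C$. The supremum $s$ of $|v|$ over the points with $i=0$ satisfies $s\le\beta s$ by (2), so $s=0$. The Bellman equation then gives $v((1,\theta),z)=g(\theta,z)$ and

$$v((2,\theta),z)=\beta\,Q_\tau[g(\theta,\cdot)|z].$$

Since $v$ is continuous, (5) follows.

Now let $D$ be clopen with $K(z,D)=\tau$. The indicator $h$ of $\mathcal Z\setminus D$ is continuous, and $Q_\tau[h|z']$ equals $0$ if $K(z',D)\ge\tau$ and $1$ otherwise. By (5) with $g(\theta,\cdot)=h$, we have $K(z',D)\ge\tau$ for all $z'$ near $z$.

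Finally, suppose that $D$ is not compact. Since $D$ is closed, it contains a sequence $(w_n)$ with no cluster point in $\mathcal Z$. Let $d$ denote the metric of $\mathcal Z$ and $B(w,r)$ the open ball, and put

$$g(0,w)=h(w),\qquad g(1/n,w)=h(w)+\max\{0,\,1-n\,d(w,w_n)\}.$$

Every point of $\mathcal Z$ has a neighborhood that meets $B(w_n,1/n)$ for only finitely many $n$. Hence the bounded function $g$ is continuous. We have

$$\{g(1/n,\cdot)\le1/2\}=D\setminus B(w_n,1/(2n)).$$

By (iii), this set has $K(z,\cdot)$-probability less than $\tau$, because $D\cap B(w_n,1/(2n))$ is open and nonempty. Thus $Q_\tau[g(1/n,\cdot)|z]>1/2$ for all $n$, while $Q_\tau[g(0,\cdot)|z]=0$. This contradicts (5), so $D$ is compact. ∎
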